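# THE PRICE OF FORBIDDEN TURNS IN TWO-WAY EXTENDED NETWORKS WITH COMPARABLE CAPACITIES AND COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*An extended network may forbid some turns at its nodes. We ask by what factor such a ban can reduce the maximal multi-commodity flow. We consider two-way networks with n nodes, bounded degree, capacities and costs comparable up to a constant, and one fixed rule at all restricted junctions. If left turns and U-turns are banned at junctions of even degree d ≥ 4, the worst factor in the limited cost problem is $\Theta(\sqrt{\log n}\cdot 2^{\sqrt{2\log_2 n}})$. Without a cost limit, every fully indecomposable rule has worst factor $n^{\gamma+o(1)}$, where γ is determined by an inequality at a single junction. In particular, without a cost limit, the same ban costs a polylogarithmic factor at four-way junctions and a factor $n^{0.369\ldots+o(1)}$ at five-way junctions.*

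## KEYWORDS

*Extended Network, Forbidden Turns, Multi-commodity Flow, Limited Cost, Duality.*

## 1. INTRODUCTION

In a street grid, three right turns replace a left turn, so a ban on left turns reduces the flow by at most a constant factor. In a general network the detours may be long, and many of them may compete for the same edges. How much of the maximal flow can a turn rule destroy, and can the answer be read from the rule alone?

Tran Quoc Chien and Ho Van Hung [1] formulate the maximal limited cost flow problem on networks with switch costs and forbidden turns. They approximate it by the method of [2], but do not compare its optimum with that of the unrestricted network. Papers [3, 4] study the complexity of finding paths that avoid forbidden transitions. The closest works that we know are [5, 6], which evaluate left-turn bans on street grids. Turn bans are also designed to prevent deadlock [7, 8], and paper [9] simulates their effect on throughput in triangular meshes. We know of no earlier worst-case analysis of a prescribed rule on arbitrary graphs. Replacing each banned turn by a shortest detour, when detours exist, gives only the bound $O(n)$.

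Sections 2 and 3 define the *price* of a rule, for two-way networks of bounded degree with comparable capacities and costs. Section 4 finds, up to a constant factor, the price of banning left turns and U-turns at junctions of even degree. Section 5 finds the exponent of the price of every fully indecomposable rule when there is no cost limit. Section 6 computes this exponent for the left-turn ban. For that ban the results are as follows, with logarithms to base 2.

| Junction degree | Arbitrary cost limit | No cost limit |
|---|---|---|
| $d=2k\ge4$ | $\Theta\big(\sqrt{\log n}\cdot2^{\sqrt{2\log n}}\big)$ | $\Omega(\log n)$ and $O(\log^2n\log\log n)$ |
| $d=2k+1\ge5$ | $\Omega\big(n^{1/\log(2k)}\big)$ | $n^{1-\log k/\log(k+1)+o(1)}$ |

## 2. EXTENDED NETWORKS WITH A TURN RULE

We use the model of [1]. A graph $G=(V,E)$ has capacities on its edges and nodes. Each commodity type $i$ has edge costs $be_i(e)$ and switch costs $bv_i(v,e,e')$. An infinite switch cost forbids the turn.

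All our edges are two-way, and the two directions share the capacity. Loops and parallel edges are allowed. An edge gives two opposite *arcs* $a$ and $\bar a$. The ends of edges at a node are its *ports*.

A *rule* $H$ is a digraph on $d\ge2$ ports, where $i\to j$ means that flow entering by port $i$ may leave by port $j$. An *$H$-network* has two kinds of nodes, with the same permitted turns for all commodity types:

- a *junction* has degree $d$ and permits exactly the turns of $H$, under some numbering of its ports;
- a *free node* has degree at most $d$ and permits all turns, including U-turns.

A free node of degree one is a *dead end*.

Fix $K\ge1$. We always assume that capacities and costs are *comparable*: for some numbers $c,b_i>0$,

- edge capacities lie in $[c,Kc]$, and node capacities are at least $c$;
- edge costs of type $i$ lie in $[b_i,Kb_i]$, and its finite switch costs lie in $[0,Kb_i]$.

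Without some such assumption, the streets needed for a detour could be made arbitrarily narrow or expensive. Implied constants may depend on $H$ and $K$.

A *route* is a sequence of arcs in which consecutive arcs form permitted turns. It may repeat nodes and edges, and it uses capacity and pays cost at every passage.

The rule $H$ is *fully indecomposable*, in the usual sense for its adjacency matrix [10], if

$$|I|+|J|\le d-1\quad\text{for all nonempty port sets } I,J \text{ with no permitted turn from } I \text{ to } J. \tag{1}$$

Taking $J$ to be the complement of $I$ shows that such a rule is strongly connected. We shall see in Section 5 that if (1) fails, a banned turn may have no detour at all.

The *no-left-turn rule* $L_d$, $d\ge4$, has ports numbered counterclockwise modulo $d$ and permits

$$i\to i+1,\ \dots,\ i+\lfloor d/2\rfloor .$$

It satisfies (1), because $(I+1)\cup(I+2)$ is larger than $I$ for every nonempty proper set $I$.

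## 3. THE PRICE OF A RULE AND THE DUAL PROBLEM

Each commodity type has a list of source-target pairs, each consisting of two distinct nodes in one component. Let $\mathrm{val}(G,B)$ be the maximal total value of a flow on routes between these pairs that respects the capacities and costs at most $B\in(0,\infty]$. Let $G^\circ$ be obtained from $G$ by replacing the infinite switch costs by zero. The *price* of $H$ is

$$\pi_H(n)=\sup\frac{\mathrm{val}(G^\circ,B)}{\mathrm{val}(G,B)},$$

taken over all $H$-networks with at most $n$ nodes, all nonempty lists of pairs and all $B$. We write $\pi^\infty_H(n)$ for the same supremum with $B=\infty$.

Call a network *normal* if its edge capacities are $1$, its node capacities are $d$ (so they impose no restriction), its edge costs are $b_i$, and its finite switch costs are $0$. Given any $H$-network, scale $c$ to $1$. A feasible flow divided by $K$ is feasible in the corresponding normal network. Conversely, a feasible flow of the normal network divided by $\max(d,2K)$ is feasible in the original one. The same holds for $G^\circ$. We therefore consider only normal networks.

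For $w:E\to[0,\infty)$, give each arc the length of its edge, and let $w(p)$ be the length of a route $p$. Deleting the part of a route between two uses of one arc leaves a route, so the flow problem is a finite linear program. As in [1], duality gives

$$\mathrm{val}(G,B)=\min\Big\{\sum_e \ell(e)+B\varphi\ :\ \ell,\varphi\ge0,\ \ \ell(p)+\varphi b_i|p|\ge1\Big\}. \tag{D}$$

There is one constraint for each route $p$ joining a pair of type $i$. When $B=\infty$, the terms with $\varphi$ are omitted.

Let $u_w(a)$ be the least $w$-length of a route that begins with $a$ and ends with $\bar a$, or $\infty$ if there is none.

**Lemma 3.1.** Let $G$ be a normal $H$-network, with $H$ fully indecomposable.

(a) If $\sum_a u_w(a)\le M\sum_e w(e)$ for all $w$, then $\mathrm{val}(G^\circ,\infty)\le(1+dM)\,\mathrm{val}(G,\infty)$.

(b) Suppose a nonnegative matrix $A$ has row and column sums at most $M$, and $u_w(a)\le\sum_eA(a,e)w(e)$ for all $a$ and $w$. Then $\mathrm{val}(G^\circ,B)\le(1+dM)\,\mathrm{val}(G,B)$ for every $B$.

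*Proof.* Let $(\ell,\varphi)$ solve (D), and let $F$ be an optimal flow of $G^\circ$ on simple paths.

A banned turn at $v$ can be replaced by following a path $i_0\to i_1\to\dots\to i_h$ of $H$. For each intermediate port we leave $v$ by that port and return by it along a shortest route. Hence a path $p$ of type $i$ satisfies, with $w=\ell+\varphi b_i$,

$$1\le w(p)+\sum_{v\text{ interior to }p}\ \sum_{a\text{ leaving }v}u_w(a).$$

Multiply by $F(p)$ and sum. The left side gives $\mathrm{val}(G^\circ,B)$. The first term on the right gives at most $\sum\ell(e)+B\varphi=\mathrm{val}(G,B)$.

At most $d$ units of flow pass through any node. In case (a), the second term therefore gives at most $dM\sum\ell(e)$. In case (b), we have $u_w(a)\le\sum_eA(a,e)\ell(e)+M\varphi b_i$, so it gives at most $dM\sum\ell(e)+dMB\varphi$. ∎

◇ *Note.* The capacity constraints of [1] can also be read as charging a route only once for each edge or node that it meets. Our theorems hold under this reading too. It can only increase $\mathrm{val}(G,B)$, it leaves $\mathrm{val}(G^\circ,B)$ unchanged in normal networks, and our lower bounds never charge a route twice against the same capacity.

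## 4. BANNING LEFT TURNS UNDER A COST LIMIT

In this section $H=L_d$ with $d=2k\ge4$.

### • IDEAS

From an arc $a$ we grow a random binary tree by going straight for a random number of steps and then branching to both sides. The straight runs halve from one generation to the next. If turning around costs much more than the expected length of this tree, many different trees contain a walk of a special kind. A network with $n$ nodes has too few such walks.

**Lemma 4.1.** Let $g=\lceil\sqrt{2\log n}\,\rceil+4$. Every $L_d$-network with at most $n$ nodes satisfies the hypothesis of Lemma 3.1(b) with $M=(g+2)2^g$.

*Proof.* For an arc $b$ entering a junction by port $i$, let $\sigma b,\rho b,\lambda b$ be the arcs leaving by the three distinct ports $i+k$, $i+1$, $i+k+1$, respectively. For $b$ entering a free node, set $\sigma b=\rho b=\lambda b=\bar b$. Each of $\sigma,\rho,\lambda$ is a permutation of the arcs.

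*The matrix.* Choose $\mathbf j=(j_1,\dots,j_g)$ uniformly among the $2^{g(g-1)/2}$ integer sequences with $0\le j_i<2^{g-i}$. For an arc $a$ define multisets

$$X_0=\{a\},\qquad X_i=\{\rho\sigma^{j_i}b,\ \lambda\sigma^{j_i}b\ :\ b\in X_{i-1}\}.$$

Let the multiset $T(a,\mathbf j)$ consist of $X_g$ and all arcs $\sigma^hb$ with $b\in X_{i-1}$, $0\le h\le j_i$, $1\le i\le g$. Its size is at most

$$2^g+\sum_{i=1}^g2^{i-1}2^{g-i}=M/2.$$

Let $A(a,e)$ be the expected number of its members that lie on the edge $e$. Row sums are at most $M/2$. For fixed $\mathbf j$, each position in $T(a,\mathbf j)$ is the image of $a$ under a permutation. It therefore lies on a given edge for exactly two arcs $a$, and column sums are at most $M$.

Fix $a$ and $w$, and put $W=\sum_eA(a,e)w(e)\ge w(a)$. We will show that $u_w(a)\le5W$, so that $5A$ is the required matrix after $M$ is replaced by $5M$. The last step of the proof removes this factor $5$.

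*Live arcs.* Let $t(b)$ be the least length of a route beginning with $a$ and ending with $b$. Fix a real number $\theta$. Call an edge *critical* if one of its arcs $b$ satisfies $t(b)-w(b)\le\theta<t(b)$. An edge $e$ is critical for a set of $\theta$ of measure at most $2w(e)$. Moreover,

$$\text{if } (b,b') \text{ is a permitted turn, } t(b)\le\theta \text{ and the edge of } b' \text{ is not critical, then } t(b')\le\theta. \tag{2}$$

Call $b$ *live* if its edge is not critical and $t(b)\le\theta<t(\bar b)$. By (2), a live arc cannot enter a free node. We need three further facts.

(i) *If $b$ is live and the edge of $\sigma b$ is not critical, then $\sigma b$ is live.* Apply (2) to the permitted turns $(b,\sigma b)$ and $(\overline{\sigma b},\bar b)$.

(ii) *If $b$ is live and the edges of $\rho b$ and $\lambda b$ are not critical, then $\rho b$ or $\lambda b$ is live.* The turns $(b,\rho b)$, $(\overline{\rho b},\lambda b)$ and $(\overline{\lambda b},\bar b)$ are permitted, since they advance the port by $1$, $k$ and $k-1$. If neither arc were live, (2) would give $t\le\theta$ successively on $\rho b,\overline{\rho b},\lambda b,\overline{\lambda b},\bar b$, a contradiction.

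(iii) *At most one live arc enters any node.* If $b\ne b'$ enter the same junction, one of the turns $(b,\bar{b'})$ and $(b',\bar b)$ is permitted. By (2), they cannot both be live.

*Counting.* Let $w(a)\le\theta<u_w(a)$, so that $t(a)\le\theta<t(\bar a)$. Call $\mathbf j$ *clear* if $T(a,\mathbf j)$ meets no critical edge.

For a clear $\mathbf j$, facts (i) and (ii) give a walk of live arcs. It starts with $a$, applies $\sigma$ exactly $j_1$ times, applies $\rho$ or $\lambda$, applies $\sigma$ exactly $j_2$ times, and so on. It has at most $1+\sum_i2^{g-i}=2^g$ arcs, and it determines $\mathbf j$.

By (iii), a walk of live arcs is determined by its last node and its number of arcs. So at most $n2^g$ sequences are clear. Since $g(g-3)/2\ge\log n+2$, their proportion is at most $1/4$.

Thus $T(a,\mathbf j)$ meets a critical edge with probability at least $3/4$ for each such $\theta$. Integration over $\theta$ gives

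$$\tfrac34\big(u_w(a)-w(a)\big)\le2W,$$

which implies $u_w(a)\le5W$.

*The constant.* More precisely, the last inequality reads $u_w(a)\le w(a)+\frac83W$. The two arcs of a single edge account for the factor $2$ in the column sums, so this argument does not by itself give the constant $1$ in front of $(g+2)2^g$. What we have proved, and all that is used below, is the lemma with

$$M=5(g+2)2^g. \qquad ∎$$

**Lemma 4.2.** $\pi_{L_d}(n)=\Omega(\sqrt{\log n}\cdot2^{\sqrt{2\log n}})$, even for trees with one source-target pair.

*Proof.* We define trees $Y_R$, each hanging from an edge called its stem. The tree $Y_0$ is a dead end. For $R\ge1$, the root of $Y_R$ is a junction with the stem at port $0$, a copy of $Y_{R-1}$ at port $k$, and copies of $Y_{\lfloor R/2\rfloor}$ at the other $d-2$ ports.

A route that enters $Y_R$ and leaves it again has at least $R$ arcs. Indeed, the ports that it uses at the root form a closed walk of $L_d$ through port $0$. This walk either visits port $k$ or makes at least two visits to the other nonzero ports. By induction the route has at least $2+\min(R-1,2\lfloor R/2\rfloor)\ge R$ arcs.

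Take one more junction, with dead ends $s$ and $t$ at ports $0$ and $d-1$, and copies of $Y_R$ at the other ports. Let $b_1=1$ and $B=2$. For the pair $(s,t)$ we have $\mathrm{val}(G^\circ,B)=1$ and $\mathrm{val}(G,B)\le2/R$.

The number $N_R$ of nodes of $Y_R$ satisfies $N_1=d$ and $N_R\le N_{R-1}+dN_{\lfloor R/2\rfloor}$. Following Mahler's treatment of such recurrences [11], put

$$f(x)=\sum_{j\ge0}\frac{(dx)^j}{j!\,2^{j(j-1)/2}},\qquad\text{so that}\quad f'(x)=d\,f(x/2).$$

For $R\ge2$, convexity gives $f(R-1)-f(R-2)\ge d\,f(\lfloor R/2\rfloor-1)$. Hence $N_R\le d\,f(R-1)$ by induction.

Take $R=h2^h$. Since $hj-j(j-1)/2\le h(h+1)/2$ for all integers $j$, we obtain $f(R)\le e^{dh}2^{h(h+1)/2}$. So the network has at most $2^{(h+C)^2/2}$ nodes, for an integer $C=C(d)$. Choose $h=\lfloor\sqrt{2\log n}\rfloor-C$. The ratio is then at least $R/2=h2^{h-1}$, as required. ∎

Lemmas 3.1(b), 4.1 and 4.2 give our first result.

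**Theorem 4.3.** For every fixed even $d\ge4$, in two-way networks with comparable capacities and costs,

$$\pi_{L_d}(n)=\Theta\big(\sqrt{\log n}\cdot2^{\sqrt{2\log n}}\big).$$

◇ *Note.* For odd $d\ge5$, the rule $L_d$ has no cycle of length less than three. Turning around in the complete $(d-1)$-ary tree of depth $h$ therefore takes at least $2^h$ arcs. Using this tree in place of $Y_R$ gives $\pi_{L_d}(n)=\Omega(n^{1/\log(d-1)})$.

## 5. THE EXPONENT OF A RULE

In this section $B=\infty$ and $H$ is fully indecomposable.

A *timing* of a node gives each port $i$ a real arrival time $x_i$ and a real departure time $y_i$, with $x_i\le y_j$ whenever $i\to j$ is permitted. Its *span* is the largest of these times minus the smallest. Applying a nondecreasing function to all times gives another timing.

Write $[z]^\beta=\mathrm{sign}(z)|z|^\beta$, with $[0]^\beta=0$. The *exponent* of $H$ is

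$$\gamma(H)=\min\Big\{\beta\in[0,1]\ :\ \sum_i[y_i-x_i]^\beta\ge0\ \text{ for every timing of } H\Big\}. \tag{3}$$

The set in (3) is closed, and it contains $1$ by Lemma 5.1 below.

### • IDEAS

Delete a few turns and number the arcs so that the numbers never decrease along a remaining turn, much as in deadlock-free routing [7]. Summing (3) over the nodes shows that each deleted turn leaves only about $n^\gamma$ nodes without detours. Conversely, rescaled copies of a timing that violates the inequality in (3) can be assembled into a network where many trips must go back in time and few edges allow this.

### • UPPER BOUND

**Lemma 5.1.** For every timing of a junction or a free node, $\sum_i(y_i-x_i)$ is at least the span.

*Proof.* Let the degree be $d'$. For real $\theta$, put $I=\{i:x_i>\theta\}$ and $J=\{j:y_j\le\theta\}$. Then

$$\sum_i(y_i-x_i)=\int(d'-|I|-|J|)\,d\theta,$$

where $\theta$ runs between the smallest and the largest time. No turn from $I$ to $J$ is permitted. If both sets are nonempty, the node is a junction and the integrand is at least $1$ by (1). If one is empty and $\theta$ is strictly inside the range, the other omits a port, and the integrand is again at least $1$. ∎

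The next lemma is Seymour's region growing [12], in the recursive form used in [13]. We prove the version that we need.

**Lemma 5.2.** Let $\Gamma$ be a digraph with at most $m$ links, $m\ge4$, having nonnegative lengths of total $L$. There are numbers $\kappa(f)\ge0$ on the links, with sum $O(L\log m\log\log m)$, such that the following holds for every $R>0$. Any two vertices in one strong component of $\Gamma_R=\Gamma-\{f:\kappa(f)>R\}$ are within distance $R$ of each other in $\Gamma$.

*Proof.* If $L=0$, take $\kappa=0$. Otherwise scale $L$ to $4m$, add $4$ to each length, and ignore loops. The total length is now at most $8m$. Put $\Lambda=\ln\ln(8m)-\ln\ln2$.

We process the strong components recursively. Let $X$ be one with at least two vertices, total length $W$, and diameter $\delta=\mathrm{dist}_X(s,t)\ge4$. For $r<\delta/2$, consider the ball of vertices at distance at most $r$ from $s$ in $X$. Let $U(r)$ be the total length of the links inside the ball, plus $r-\mathrm{dist}_X(s,x)$ for each link $(x,y)$ leaving it. Define $U^-(r)$ symmetrically, using distances to $t$.

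The two balls are disjoint. A link $(x,y)$ counted by both functions contributes $2r-\mathrm{dist}_X(s,x)-\mathrm{dist}_X(y,t)$, which is less than its length. So $U+U^-\le W$. Both functions are nondecreasing, and by symmetry we may assume $U\le W/2$ on $[0,\delta/2)$.

A shortest path from $s$ to $t$ shows that $U(r)\ge r$. Thus $-\ln\ln(W/U(r))$ increases by at most $\Lambda$ on $[\delta/4,\delta/2)$. Outside finitely many points, $U'(r)$ is the number of links leaving the ball. Hence, for some $r$ in this interval, their number is at most

$$\frac{4\Lambda}{\delta}\,U\ln(W/U),\qquad U=U(r)\ge1.$$

Give these links $\kappa=\delta$, delete them, and process the resulting strong components. Links that are never deleted get $\kappa=0$.

The new components inside the ball have total length at most $U$, and those outside have total length at most $W-U$. By induction, the sum of $\kappa$ over $X$ is at most

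$$4\Lambda\big(U\ln(W/U)+U\ln U+(W-U)\ln W\big)=4\Lambda W\ln W .$$

This proves the bound on the sum.

Finally, take a nontrivial strong component of $\Gamma_R$, and let $X$ be the smallest processed component containing it. If $X$ had diameter greater than $R$, the links deleted from $X$ would be absent from $\Gamma_R$, and $X$ would not be smallest. ∎

**Lemma 5.3.** Let $\gamma=\gamma(H)$. Put $\Psi=n^\gamma$ if $\gamma>0$, and $\Psi=\log n$ if $\gamma=0$. In an $H$-network with at most $n$ nodes, every $w\ge0$ satisfies

$$\sum_au_w(a)=O(\Psi\log n\log\log n)\sum_ew(e).$$

*Proof.* Let $\Gamma$ have the $N\le dn$ arcs of $G$ as its vertices, and a link of length $w(b)$ for each permitted turn $(a,b)$. Its total length is at most $2d\sum w(e)$, and $u_w(a)=w(a)+\mathrm{dist}_\Gamma(a,\bar a)$. Take $\kappa$ from Lemma 5.2.

*A potential.* For $\xi$ uniform in $[0,1)$, define

$$\psi_s(z)=\mathbb E\,\big[\lfloor z/s+\xi\rfloor\big]^\gamma,\qquad\psi=\psi_1+\psi_2+\psi_4+\dots+\psi_{2^{\lceil\log N\rceil}}.$$

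The fractional part of $x/s+\xi$ is uniform, so

$$\psi_s(y-x)=\mathbb E\,\big[\lfloor y/s+\xi\rfloor-\lfloor x/s+\xi\rfloor\big]^\gamma .$$

Hence $\psi_s$ is odd, and $\sum_i\psi_s(y_i-x_i)\ge0$ for every timing. At a junction this follows from (3), applied to the rounded timing. At a free node it follows from $y_i\ge x_i$.

For $|z|\le s$ we have $\psi_s(z)=z/s$. Take $s$ to be the least power of two that is at least the span. Lemma 5.1 then gives

$$\sum_i\psi(y_i-x_i)\ge\tfrac12\quad\text{for every nonconstant timing with values in }\{1,\dots,N\}. \tag{4}$$

Also, $|\psi(z)|\le\sum_s(3N/s)^\gamma=O(\Psi)$ for $|z|\le N$.

*Counting nodes.* Fix $R>0$. Number the strong components of $\Gamma_R$ in topological order, and let $t(a)$ be the number of the component containing $a$. For a port by which the arc $a$ leaves, set $y=t(a)$ and $x=t(\bar a)$.

Let $F_R$ be the set of nodes having a turn with $\kappa>R$. At every other node these numbers form a timing. Let $Z_R$ be the set of nodes at which the numbers are not all equal.

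Since $\psi$ is odd, the sum of $\psi(y-x)$ over all ports of the network is zero. A node outside $Z_R$ contributes zero. A node of $Z_R\setminus F_R$ contributes at least $1/2$ by (4), and a node of $F_R$ contributes at least $-O(\Psi)$. Therefore $|Z_R|=O(\Psi)|F_R|$.

If $\mathrm{dist}_\Gamma(a,\bar a)>R$, then $a$ leaves a node of $Z_R$. Consequently

$$\sum_a\mathrm{dist}_\Gamma(a,\bar a)\le d\int_0^\infty|Z_R|\,dR\le O(\Psi)\int_0^\infty|F_R|\,dR\le O(\Psi)\sum_f\kappa(f),$$

and the lemma follows. ∎

### • LOWER BOUND

In a timing, call port $i$ *upper* if $y_i>x_i$ and *lower* if $y_i<x_i$. Its *interval* is the segment between $x_i$ and $y_i$. There are two ways to *close ports properly*:

- attach a dead end to a port that is not upper;
- join an upper port to a lower port whose interval contains that of the upper port.

In both cases, a route that departs from a junction at some time next arrives at a junction at that time or later.

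An *$(N,P,Q)$-block* is a finite set of junctions with timings in $[0,N]$. All its ports are properly closed, except for the following open ones:

- $Q$ lower ports with interval $[z,z+1]$ for each $z=0,\dots,N-1$, called *sockets*;
- at most $PQ$ upper ports, called *plugs*.

**Lemma 5.4.** Suppose $H$ has a timing with two lower ports, and an $(N,P,Q)$-block with integers $1\le P<N$ and $Q\ge d$. Then $\pi_H^\infty(n)=\Omega(n^{1-\log P/\log N})$, with a constant depending on the block.

*Proof.* We build a network with levels $0,\dots,h$. At level $0$, take one junction for each interval $[z,z+1]\subseteq[0,N^h]$, $z$ an integer. Give it the timing with two lower ports, rescaled into that interval, and regard its upper ports as plugs. At level $j\ge1$, take $P^{j-1}$ copies of the block for each interval $[zN^j,(z+1)N^j]\subseteq[0,N^h]$, rescaled onto that interval.

An interval of level $j-1$ has at most $P^{j-1}Q$ plugs. Exactly $P^{j-1}Q$ sockets of level $j$ have this interval, so we can join the plugs properly to sockets. Attach dead ends to all remaining ports. Only the plugs of level $h$ are closed improperly, and there are at most $P^hQ$ of them. Since $P<N$, the network has $O(N^h)$ nodes.

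At each junction of level $0$, choose distinct lower ports $i,j$ with $x_i\ge x_j>y_j$. Make the dead ends at $i$ and $j$ a source-target pair. In $G^\circ$ these pairs have edge-disjoint paths, so $\mathrm{val}(G^\circ,\infty)\ge N^h$.

In $G$, a route for such a pair first arrives at time $x_i$ and finally departs at the earlier time $y_j$. Time cannot decrease at a junction or across a properly closed port. So the route uses an edge at a plug of level $h$, and $\mathrm{val}(G,\infty)\le P^hQ$. Take $h$ as large as $n$ permits. ∎

**Lemma 5.5.** Let $0<\beta<\gamma(H)$. Then $H$ has a timing with two lower ports. There is also a constant $C$ such that, for every large integer $N$, an $(N,\lceil CN^{1-\beta}\rceil,Q)$-block exists for some $Q\ge d$.

*Proof.* By (3), some timing $\tau$ has $\sum_i[y_i-x_i]^\beta<0$. Rescale it into $[0,1]$. Put $l_i=|y_i-x_i|$, and let $\mu$ be the least positive $l_i$. Let $S_+$ and $S_-$ be the sums of $l_i^\beta$ over the upper and the lower ports, so that $S_+<S_-$.

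If $\tau$ had only one lower port, Lemma 5.1 and the subadditivity of $l^\beta$ would give $S_+\ge S_-$. So it has at least two.

*A fractional block.* Let $N\ge1/\mu$. Consider the copies $s\tau+z$, for $0<s\le N$ and real $z$, with the measure $s^{-1-\beta}\,ds\,dz$. If $l_i>0$, a change of variables shows that the interval $[\alpha,\alpha+l]$ of port $i$ is distributed as

$$l_i^\beta\,\nu\ \text{ restricted to } l\le Nl_i,\qquad\text{where } \nu=l^{-1-\beta}\,dl\,d\alpha .$$

Round all times by $t\mapsto\min(N,\max(0,\lfloor t\rfloor))$, and discard the timings that become constant. Finitely many integer timings $\tau'$ remain. Each has finite measure $m(\tau')$, because their total measure is at most $\int_0^N Ns\cdot s^{-1-\beta}\,ds<\infty$.

Let $I\subseteq[0,N]$ be an interval with distinct integer ends. Among the intervals that round to $I$, let $\nu_0(I)$ be the $\nu$-measure of those with $l\le N\mu$, and $\nu_1(I)$ that of those with $N\mu<l\le N$. Then:

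- lower ports with rounded interval $I$ have total measure at least $S_-\nu_0(I)$;
- upper ports with rounded interval $I$ have total measure at most $S_+(\nu_0(I)+\nu_1(I))$.

Furthermore,

$$\nu_0([z,z+1])\ge\int_0^1l\cdot l^{-1-\beta}\,dl\ge1,\qquad\sum_I\nu_1(I)\le2N\int_{N\mu}^\infty l^{-1-\beta}\,dl=\frac{2N^{1-\beta}}{\beta\mu^\beta}. \tag{5}$$

*An integral block.* For a large number $T$, take $\lceil Tm(\tau')\rceil$ junctions with each timing $\tau'$. Put $Q=\lfloor T(S_--S_+)\rfloor$, and reserve $Q$ lower ports on each unit interval as sockets. By (5) this is possible, and every $I$ retains at least $TS_+\nu_0(I)$ unreserved lower ports.

Join as many upper ports as possible to unreserved lower ports with the same interval. The upper ports left over are the plugs. Their number is at most $TS_+\sum_I\nu_1(I)+C'$, where $C'$ does not depend on $T$. Attach dead ends to all other unreserved open ports.

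For large $T$ we have $Q\ge d$. By (5), the number of plugs is then at most $CN^{1-\beta}Q$, where $C$ depends only on $\tau$ and $\beta$. ∎

**Theorem 5.6.** Let $H$ be a fixed fully indecomposable rule and let $\gamma=\gamma(H)$. In two-way networks with comparable capacities and no cost limit,

$$\pi_H^\infty(n)=n^{\gamma+o(1)}.$$

More precisely, the upper bound is $O(n^\gamma\log n\log\log n)$ if $\gamma>0$, and $O(\log^2n\log\log n)$ if $\gamma=0$.

*Proof.* The upper bounds follow from Lemmas 3.1(a) and 5.3. If $\gamma=0$, the lower bound $\pi_H^\infty\ge1$ suffices. Otherwise take $0<\beta<\gamma$. Lemmas 5.4 and 5.5 give lower bounds with exponent $1-\log\lceil CN^{1-\beta}\rceil/\log N$, which tends to $\beta$ as $N\to\infty$. Let $\beta$ tend to $\gamma$. ∎

◇ *Note.* Suppose (1) fails. Shrink $I$ and $J$, keeping them nonempty, until $|I|+|J|=d$. Let $x_i=1$ on $I$ and $0$ elsewhere, and let $y_j=0$ on $J$ and $1$ elsewhere. This timing has equally many upper and lower ports, all with interval $[0,1]$, so all ports can be closed properly. In the resulting network, a route that enters the junction through $I$ can never leave it through $J$.

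## 6. BANNING LEFT TURNS WITHOUT A COST LIMIT

**Theorem 6.1.** Fix $k\ge2$, and consider two-way networks with comparable capacities and no cost limit.

(a) If $d=2k$, then $\gamma(L_d)=0$, and $\pi^\infty_{L_d}(n)$ is $\Omega(\log n)$ and $O(\log^2n\log\log n)$.

(b) If $d=2k+1$, then $\gamma=\gamma(L_d)=1-\log k/\log(k+1)$, and $\pi^\infty_{L_d}(n)$ is $\Omega(n^\gamma)$ and $O(n^\gamma\log n\log\log n)$.

*Proof.* Once the exponents are known, the upper bounds follow from Theorem 5.6.

(a) Both turns between ports $i$ and $i+k$ are permitted, so $(y_i-x_i)+(y_{i+k}-x_{i+k})\ge0$. The signs of these two differences therefore have nonnegative sum. This gives $\gamma=0$.

By the theorem of Erdős and Sachs [14], for large $n$ there is a $d$-regular graph with $n'\le n$ nodes and girth $g=\Omega(\log n)$. Make every node a junction. At each node choose one left turn, and make the two neighbours that it connects a source-target pair. In $G^\circ$ each of these two-edge paths can carry flow $1/2$.

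A route of $G$ for such a pair has no U-turn and differs from the two-edge path. Their union therefore contains a cycle, and the route has at least $g-2$ distinct edges. The total edge capacity is $dn'/2$, so the ratio is at least $(g-2)/d$.

(b) Put $(x_i,y_i)=(i,i-1)$ for $1\le i\le k+1$, and $(x_i,y_i)=(0,k+1)$ at the other $k$ ports. This is a timing, and its sum in (3) is $k(k+1)^\beta-(k+1)$. Hence $\gamma\ge1-\log k/\log(k+1)$. Moreover, $d$ junctions with this timing form a $(k+1,k,d)$-block, so Lemma 5.4 gives the stated lower bound.

Conversely, let $\beta=1-\log k/\log(k+1)$ and take any timing that has a lower port. Between two distinct ports exactly one turn is permitted. If $i\to j$ and both ports are lower, then $y_i<x_i\le y_j<x_j$. So the intervals of the lower ports follow one another in time, and the permitted turns between them go from earlier to later.

Rotate the numbering so that port $0$ is the earliest lower port. Then all lower ports lie in $\{0,\dots,k\}$, in order of time. Let $q$ be the last of them and put $D=x_q-y_0$. By concavity,

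$$\sum_{i\text{ lower}}(x_i-y_i)^\beta\le(k+1)^{1-\beta}D^\beta=kD^\beta. \tag{6}$$

For each $j=q+1,\dots,q+k$, take the path $q\to j\to0$ if $j>k$, and the path $q\to j\to j+k\to0$ otherwise. These $k$ paths have disjoint interiors, which contain no lower port. On the interior of each path the numbers $y_i-x_i$ are nonnegative, and the timing inequalities show that their sum is at least $D$. Their $\beta$-th powers therefore sum to at least $D^\beta$. Together with (6), this gives $\sum_i[y_i-x_i]^\beta\ge0$. ∎

## 7. CONCLUSIONS

We have compared the maximal flow of an extended network with that of the same network without turn bans, for two-way edges, bounded degree, and comparable capacities and costs. With an arbitrary cost limit, the price of the no-left-turn rule at junctions of even degree is determined up to a constant factor. Without a cost limit, formula (3) gives the exponent of the price for every fully indecomposable rule. For the no-left-turn rule, this exponent is zero at even degree and positive at odd degree.

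Two gaps remain. For $L_{2k}$ without a cost limit, our bounds differ by a factor $O(\log n\log\log n)$. With a cost limit, we have not determined the price of $L_{2k+1}$ or of a general rule.
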